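\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Consensus Optimization for Monotone and Cohypomonotone Games:\\ Last-Iterate Convergence without Hamiltonian Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consensus optimization (CO) combines gradient descent-ascent with descent on the Hamiltonian, half the squared norm of the game operator. Its existing global analyses need a nondegenerate Hamiltonian, and its convergence in general convex-concave games has remained open. We prove that the unmodified method converges in every monotone game with Lipschitz operator and Jacobian, and that the squared residual of its last iterate is $O(1/k)$. The result extends to $\rho$-cohypomonotone games for arbitrarily large $\rho$. With small steps, CO solves this class if and only if the ratio of its two step-sizes exceeds $\rho$. For stochastic consensus optimization (SCO), under arbitrary sampling and without bounded variance, we obtain last-iterate rates with every exponent below $2/5$. The exponent tends to $1/2$ as the game becomes smoother, and no step-size schedule beats $1/2$ in mean square. We also show that, unlike extragradient, CO has no safe constant step-sizes that depend only on the Lipschitz constants.
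\end{abstract}

\section{Introduction}
Many adversarial learning problems reduce to the unconstrained stochastic variational inequality
\begin{equation}\label{VI}
\text{find } x^*\in\R^d \text{ such that } \xi(x^*)=\frac1n\sum_{i=1}^n\xi_i(x^*)=0 .
\end{equation}
In a smooth game, $\xi$ stacks the gradients of the players' costs with respect to their own actions. For $\min_{x_1}\max_{x_2}f(x_1,x_2)$ it equals $(\nabla_{x_1}f;-\nabla_{x_2}f)$, which is monotone when $f$ is convex-concave. We assume that a solution exists, but not that it is unique. Throughout, $x^*$ is a fixed solution and $D>0$ is a bound on $\|x^0-x^*\|$.

Let $J=\nabla\xi$ be the Jacobian and $\cH=\frac12\|\xi\|^2$ the Hamiltonian. To stabilize the training of generative adversarial networks, \citet{mescheder} proposed consensus optimization:
\begin{equation}\label{CO}
x^{k+1}=x^k-\alpha\,\xi(x^k)-\gamma\,\nabla\cH(x^k),\qquad \nabla\cH=J^\top\xi. \tag{CO}
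\end{equation}
They proved local convergence. Global rates followed for bilinear games \citep{liang} and for games with a uniformly nonsingular Jacobian \citep{azizian,abernethy}. \citet{loizou21}, our starting point, analyzed the stochastic method, assuming that $\cH$ is quasi-strongly convex and expected smooth.

In all of these global results, minimizing $\cH$ would by itself solve the game. This is false for general monotone games, where $\nabla\cH$ can vanish far from any solution. Gradient descent-ascent (GDA) fails on this class too, already for $f=x_1x_2$. The basic question is whether the sum of the two directions works where each one alone fails. \citet[Section 1.4]{shugart} note that the theory of CO does not cover smooth convex-concave problems, and express the hope that it can be extended to them.

The obstacle is that the term $\nabla\cH$ can push the iterates away from the solution set. We show that this outward motion is paid for by the decrease of a \emph{concave} power of $\cH$.

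\paragraph{Main Contributions.}
\begin{itemize}
\item We prove that CO converges in smooth monotone games, with $\|\xi(x^k)\|^2=O(1/k)$ (Theorem~\ref{thm:det}). The same holds in $\rho$-cohypomonotone games whenever $\gamma/\alpha>\rho$. There is no upper limit on $\rho$, and the game need not be zero-sum.
\item We prove that, with high probability, SCO with steps of order $k^{-a}$ converges and keeps the noise-free last-iterate rate $k^{a-1}$ (Theorem~\ref{thm:sto}). Any $a\in(3/5,1)$ is allowed, and the lower limit tends to $1/2$ with the order of smoothness. The biased estimator used in practice is covered when the minibatches grow.
\item Under an error bound, we obtain linear convergence with interpolation and an $O(1/k)$ rate with noise, with no convexity or global smoothness of $\cH$ (Theorem~\ref{thm:eb}).
\item We show that the threshold $\gamma/\alpha>\rho$ and the rates $1/k$ and $k^{a-1}$ of Theorems~\ref{thm:det} and~\ref{thm:sto} are tight. We also show that constant step-sizes must depend on second-order smoothness, and that quasi-strong monotonicity alone is not enough (Section~\ref{sec:limits}).
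\end{itemize}

\section{Setting and Connection to Other Assumptions}
Matrices and higher derivatives are measured in operator norm.

\begin{assumption}[Smoothness of order $p\ge1$]\label{as:smooth}
The operator $\xi$ is $L$-Lipschitz and $p$ times differentiable, and its $j$-th derivative is $M_j$-Lipschitz for $j=1,\dots,p$. We write $M=M_1$.
\end{assumption}

\begin{assumption}[Cohypomonotonicity]\label{as:cohypo}
There is $\rho\ge0$ such that
\[
\ip{\xi(x)-\xi(x')}{x-x'}\ge-\rho\|\xi(x)-\xi(x')\|^2\qquad\forall x,x'\in\R^d .
\]
\end{assumption}

\paragraph{Arbitrary sampling.}
We use the stochastic reformulation of \citet{loizou21}. A random vector $v\sim\mathcal D$ with $\E[v_i]=1$ defines $\xi_v=\frac1n\sum_iv_i\xi_i$ and $J_v=\nabla\xi_v$. At each iteration, SCO draws fresh independent vectors $u,v\sim\mathcal D$ and sets
\begin{equation}\label{SCO}
x^{k+1}=x^k-\alpha_k\xi_v(x^k)-\frac{\gamma_k}{2}\Big[J_u(x^k)^\top\xi_v(x^k)+J_v(x^k)^\top\xi_u(x^k)\Big]. \tag{SCO}
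\end{equation}
The unbiased estimator of $\nabla\cH$ in this update is due to \citet{loizou20}.

\begin{assumption}[Sampling]\label{as:noise}
Each $\xi_v$ is $C^1$, $\E\xi_v=\xi$ and $\E J_v=J$. There are $\sigma,s\ge0$ with $\E\|\xi_v(x^*)\|^2\le\sigma^2$ and $\E\|J_v(x)-J(x)\|^2\le s^2$ for all $x$.
\end{assumption}

This holds automatically if the $\xi_i$ are $C^1$ and Lipschitz and $\E\|v\|^2<\infty$. The variance of $\xi_v(x)$ may grow quadratically in $x$, and the components need not be monotone. Our theorems use the finite sum only through Assumption~\ref{as:noise}, so they also hold for general expectations.

\paragraph{Connection to other assumptions.}
The case $\rho=0$ is monotonicity. Positive $\rho$ covers interaction-dominant min-max problems \citep{grimmer,alacaoglu}. It also covers every game whose Jacobian has all singular values at least $\mu>0$ everywhere. Indeed, by Hadamard's global inverse function theorem $\xi^{-1}$ is then $1/\mu$-Lipschitz, so $\rho=1/\mu$ works.

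Quasi-strong convexity of $\cH$, in contrast, fails for very simple monotone operators. In one dimension with $x^*=0$, it forces $\xi(x)\le2x\xi'(x)$ wherever $\xi(x)>0$. The strongly monotone operator $\xi(x)=x+10\tanh x$ violates this at $x=3$. Table~\ref{tab} compares the available guarantees.

\begin{table}[t]
\centering\small
\caption{Global guarantees for consensus optimization. Only the structural assumptions are listed. Rates refer to squared residuals or distances, and $\epsilon>0$ is arbitrary.}\label{tab}
\begin{tabular}{llll}
\toprule
Reference & Structure & CO & SCO\\
\midrule
\citet{liang} & bilinear & linear & --\\
\citet{azizian} & monotone, $J$ uniformly nonsingular & linear & --\\
\citet{abernethy} & $J$ uniformly nonsingular & linear & --\\
\citet{loizou21} & variationally stable, $\cH$ quasi-strongly convex & linear & $1/k$\\
\midrule
Theorems~\ref{thm:det}, \ref{thm:sto} & monotone or cohypomonotone & $1/k$ & $k^{-\frac{p+1}{2p+3}+\epsilon}$\\
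Theorem~\ref{thm:eb} & the same, with an error bound & linear & $1/k$\\
\bottomrule
\end{tabular}
\end{table}

\section{Hidden Co-coercivity and a Lyapunov Function}\label{sec:tools}
Let Assumptions~\ref{as:smooth} and~\ref{as:cohypo} hold. We fix the ratio of the step-sizes and write
\[
\beta=\gamma_k/\alpha_k>\rho,\qquad \theta=1-\rho/\beta\in(0,1],\qquad h_k=\alpha_k/\beta .
\]

\paragraph{Normalization.}
Replace $\xi$ by $x\mapsto(\beta/D)\,\xi(x^*+Dx)$, and likewise for $\xi_v$. This reduces the analysis to $\beta=D=1$ and $x^*=0$, with both step-sizes equal to $h_k$. The parameters $L,M_j,\rho,\sigma,s$ become
\begin{equation}\label{params}
\beta L,\qquad \beta M_jD^j,\qquad 1-\theta,\qquad \beta\sigma/D,\qquad \beta s .
\end{equation}
We use these units in this section and in Appendices~\ref{app:tools} and~\ref{app:main}.

A radius $R\ge1$ will be fixed later. We write $C_0$ for constants that depend only on $p$ and the normalized parameters, and $c,C$ for positive constants that may also depend on $R$. Their values may change from line to line. None depends on the dimension or on the size of the steps.

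At a point $x$, define
\[
z=\Phi(x)=x+\xi(x),\quad B=I+J,\quad g=B^\top\xi,\quad P=\tfrac12(JB^\top+BJ^\top),\quad \Delta=\ip{\xi}{P\xi}.
\]
A step of CO is $x-hg$, and $\Delta=\ip{\nabla\cH}{g}$ is the rate at which it decreases $\cH$.

\begin{lemma}[Hidden co-coercivity]\label{lem:coco}
The map $\Phi$ is a diffeomorphism of $\R^d$. The operator $G=\xi\circ\Phi^{-1}$ has the same zeros as $\xi$, its derivatives of order at most $p$ are $C_0$-Lipschitz, and
\begin{equation}\label{coco}
\ip{G(z)-G(y)}{z-y}\ge\theta\|G(z)-G(y)\|^2\qquad\forall z,y\in\R^d .
\end{equation}
At every point, $P\succeq\theta JJ^\top$ and $\|Jg\|^2\le C_0\Delta$.
\end{lemma}

To first order, CO moves $z$ by $-hBB^\top G(z)$. It is therefore GDA on a co-coercive operator, with a preconditioner $BB^\top=I+2P-JJ^\top$ that changes from point to point. For a reference point $y$, let
\begin{equation}\label{wm}
w=z-y,\qquad m=\ip{G(z)-G(y)}{w}\ge0 .
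\end{equation}
Without the preconditioner, $\frac12\|w\|^2$ would decrease at rate $m$ when $y$ is a solution. The next lemma says that when this progress is small, the preconditioner is close to the identity in the direction $w$. It also treats the error bound
\begin{equation}\label{EB}
\|\xi(x)\|\ge\mu\|x-x^*\|\qquad\forall x\in\R^d, \tag{EB}
\end{equation}
where $\mu>0$. Whenever \eqref{EB} is assumed, $\beta\mu$ is added to the list \eqref{params}.

\begin{lemma}[Rigidity]\label{lem:rigid}
If $\|z\|,\|y\|\le R$, then $\ip{w}{Pw}\le C_0R^{5/3}m^\nu$ with $\nu=\frac p{p+1}$. If $y=0$ and \eqref{EB} holds, the same is true with $\nu=1$.
\end{lemma}

The exponent $\nu$ determines which power of the Hamiltonian enters the Lyapunov function.

\begin{lemma}[Lyapunov inequality]\label{lem:lyap}
Let $y$ be a solution with $\|y\|\le R$, and let $\nu$ be as in Lemma~\ref{lem:rigid}. For a suitable $\Gamma=C_0R^{5/3}$, define
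\[
V^y_\varepsilon(x)=\tfrac12\|x+\xi(x)-y\|^2+2\Gamma\big(\|\xi(x)\|^2+\varepsilon\big)^\nu .
\]
Let $\|\Phi(x)\|\le R$, $h\le c$ and $x^+=x-h(g+\zeta)$, where $\E\zeta=0$. Then, for all $\varepsilon\in(0,1]$,
\begin{equation}\label{lyap}
\E V^y_\varepsilon(x^+)\le V^y_\varepsilon(x)-\tfrac{\theta h}{2}\|\xi(x)\|^2+h\varepsilon+Ch^2\varepsilon^{\nu-1}\E\|\zeta\|^2 .
\end{equation}
\end{lemma}

Since $\Gamma$ grows more slowly than $R^2$, a large enough ball contains the whole initial sublevel set. This is why we do not have to assume that the iterates are bounded.

\section{Deterministic Consensus Optimization}
We now return to the original units.

\begin{theorem}[Constant Step-size]\label{thm:det}
Let Assumptions~\ref{as:smooth} (with $p=1$) and~\ref{as:cohypo} hold, and let $\beta>\rho$. There are $c,C>0$ such that, for $0<\alpha\le c\beta$ and $\gamma=\beta\alpha$, the iterates of \eqref{CO} converge to a solution and satisfy
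\[
\|\xi(x^k)\|^2\le\frac{CD^2}{\gamma(k+1)}\qquad\forall k\ge0 .
\]
Both $1/c$ and $C$ are bounded by a universal polynomial in $(1+\beta L+\beta MD)/\theta$.
\end{theorem}

Taking $\rho=0$ and $\beta=1/(L+MD)$ gives the following statement, which includes convex-concave min-max problems.

\begin{corollary}[Monotone Games]\label{cor:mono}
There are absolute constants $c,C>0$ with the following property. If $\xi$ is monotone and $L$-Lipschitz and $J$ is $M$-Lipschitz, then CO with $\alpha=c/(L+MD)$ and $\gamma=c/(L+MD)^2$ converges to a solution, and
\[
\|\xi(x^k)\|^2\le\frac{C(L+MD)^2D^2}{k+1}.
\]
\end{corollary}

\citet{golowich} proved a bound of this form for extragradient, and \citet{gorbunov} later removed its dependence on $M$. Proposition~\ref{prop:diverge} shows that for CO this dependence cannot be removed.

\paragraph{What the Jacobian adds.}
\citet{alacaoglu} solve cohypomonotone problems from evaluations of $\xi$ when $\rho<1/L$. For general games, evaluations alone can go no further with dimension-free complexity. If $U$ is orthogonal, then $\xi(x)=Ux-b$ satisfies our assumptions with $L=\rho=1$ and $M=0$. By \citet[Theorem 1.2]{derezinski}, for large $d$, any randomized algorithm that reaches $\|Ux-b\|\le\|b\|/2$ with probability $2/3$ on all such instances, using only products with $U$, needs at least $d/2$ of them. Theorem~\ref{thm:det} shows that one product with $J^\top$ per step gives a dimension-free rate on the entire nonlinear class, for every $\rho$. As always in \eqref{VI}, the limit is a zero of $\xi$. Without convexity of the players' costs it need not be a Nash equilibrium \citep{balduzzi}.

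\section{Stochastic Consensus Optimization}
The next theorem shows that noise does not change the rate $D^2/\sum_{j\le k}\gamma_j$, provided that the steps decay fast enough.

\begin{theorem}[Decreasing Step-size]\label{thm:sto}
Let Assumptions~\ref{as:smooth}--\ref{as:noise} hold. Let $\beta>\rho$, $\delta\in(0,1)$ and $\frac{p+2}{2p+3}<a<1$. There are $c,C>0$, depending only on $p$, $a$, $\delta$ and the parameters \eqref{params}, such that the following holds. Run \eqref{SCO} with
\[
\alpha_k=\alpha_0(k+1)^{-a},\qquad\gamma_k=\beta\alpha_k,\qquad0<\alpha_0\le c\beta .
\]
Then there is an event $\cE$ of probability at least $1-\delta$ on which $x^k$ converges to a solution, and
\[
\E\big[\|\xi(x^k)\|^2\one_{\cE}\big]\le\frac{CD^2}{\gamma_0(k+1)^{1-a}}\qquad\forall k\ge0 .
\]
\end{theorem}

A Lipschitz Jacobian thus gives every exponent below $2/5$. If Assumption~\ref{as:smooth} holds for all $p$, every exponent below $1/2$ is reached. The algorithm uses no averaging, projection or regularization, and each minibatch may have size one.

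The implementation of \citet{mescheder} uses the same minibatch in both factors of $J^\top\xi$, which introduces a bias. The proof tolerates a bias of the order of the step-size.

\begin{corollary}[Same-Sample SCO]\label{cor:bias}
Suppose that each $\xi_i$ is $C^1$ and $L$-Lipschitz. Theorem~\ref{thm:sto} remains true if iteration $k$ takes $u=v$, where $\xi_v$ averages $b_k\ge\beta/\alpha_k$ components drawn uniformly with replacement. Here $\sigma$ and $s$ refer to a single component.
\end{corollary}

The error bound \eqref{EB} follows from quasi-strong monotonicity, that is, from $\ip{\xi(x)}{x-x^*}\ge\mu\|x-x^*\|^2$. It also follows from a uniformly nonsingular Jacobian. Under \eqref{EB} we obtain the same orders of convergence as \citet{loizou21}.

\begin{theorem}[Error Bound]\label{thm:eb}
Let Assumptions~\ref{as:smooth} (with $p=1$), \ref{as:cohypo}, \ref{as:noise} and \eqref{EB} hold. Let $\beta>\rho$, $\gamma_k=\beta\alpha_k$ and $\delta\in(0,1)$. There are $c,\lambda,C>0$, depending only on $\delta$, $\beta\mu$ and the parameters \eqref{params}, such that in each case below there is an event $\cE$ of probability at least $1-\delta$ for which the bound holds for all $k$.
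\begin{enumerate}
\item[(a)] If $\sigma=0$ and $\alpha_k=\alpha\le c\beta$, then $\E[\|x^k-x^*\|^2\one_\cE]\le C(1-\lambda\alpha/\beta)^kD^2$.
\item[(b)] If $\alpha_k=\frac{2\beta}{\lambda(k+k_0)}$ with $k_0\ge C$, then
$\E[\|x^k-x^*\|^2\one_\cE]\le C\Big(\frac{k_0^2D^2}{(k+k_0)^2}+\frac{\beta^2\sigma^2}{k+k_0}\Big)$.
\end{enumerate}
In particular, deterministic CO converges linearly.
\end{theorem}

\section{Tightness of the Analysis}\label{sec:limits}
All the examples of this section are two-dimensional. We begin with the ratio of the step-sizes and the rates.

\begin{proposition}[Threshold and Rates]\label{prop:lower}
Fix $L,D>0$ and deterministic step-sizes $\alpha_k,\gamma_k>0$.
\begin{enumerate}
\item[(a)] If $\gamma_k\le\rho\alpha_k$ for all $k$, there is an $L$-Lipschitz, $\rho$-cohypomonotone quadratic zero-sum game with a unique solution on which the residual of CO never decreases.
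\item[(b)] Fix $K\ge1$ and $\sigma,s\ge0$, and let $T=\sum_{k<K}\gamma_k$. There is an $L$-Lipschitz bilinear game satisfying Assumption~\ref{as:noise}, with $\|x^0-x^*\|=D$, on which SCO satisfies
\[
\E\|\xi(x^K)\|^2\ge\min\Big\{\frac{L^2D^2}2,\ \frac{D^2}{8T}+\frac{s^2\sigma^2T}{16K}\Big\}\ge\min\Big\{\frac{L^2D^2}{2},\ \frac{s\sigma D}{6\sqrt K}\Big\}.
\]
\end{enumerate}
\end{proposition}

With $\sigma=s=0$, part (b) shows that the dependence on $k$ in Theorems~\ref{thm:det} and~\ref{thm:sto} is exact. With noise, it shows that no schedule has a mean-square exponent above $1/2$.

\begin{proposition}[No Universal Step-size]\label{prop:diverge}
For all $\alpha,\gamma,L,M>0$ there is a $C^\infty$ strongly-convex--strongly-concave game, with $L$-Lipschitz operator and $M$-Lipschitz Jacobian, on which CO diverges geometrically from some initial point.
\end{proposition}

Rescaling this example changes $M$ and $D$ and preserves their product. So the step-sizes in Corollary~\ref{cor:mono} must depend on both quantities. Finally, a condition that only compares points with the solution cannot replace Assumption~\ref{as:cohypo}.

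\begin{proposition}[One-Point Conditions]\label{prop:quasi}
For every $\beta>0$ there is a quasi-strongly monotone operator, satisfying Assumption~\ref{as:smooth} for all $p$, with the following property. For all sufficiently small $\alpha$ and $\gamma=\beta\alpha$, if $\|x^0-x^*\|\ge1$, then the iterates of CO satisfy $\|x^k-x^*\|\ge1$ for all $k$.
\end{proposition}

Hence the Hamiltonian assumption of \citet{loizou21} cannot simply be deleted from their theorem.

\section{Conclusion and Future Directions of Research}
Consensus optimization converges in smooth monotone games and, when the Hamiltonian term has enough weight, in all smooth cohypomonotone games. Three questions remain. For $p=1$, we do not know the best exponent of SCO: our upper bound approaches $2/5$, while our mean-square lower bound has exponent $1/2$. Our stochastic guarantees hold on an event of probability $1-\delta$, with an initial step-size that depends on $\delta$, and we do not prove convergence with probability one. Finally, we have not optimized the polynomial dependence of the constants on $\beta L$ and $\beta MD$.

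{\small
\begin{thebibliography}{99}
\bibitem[Abernethy et~al.(2021)]{abernethy} J.~Abernethy, K.~A. Lai, and A.~Wibisono. Last-iterate convergence rates for min-max optimization: Convergence of Hamiltonian gradient descent and consensus optimization. In \emph{ALT}, 2021.
\bibitem[Alacaoglu et~al.(2024)]{alacaoglu} A.~Alacaoglu, D.~Kim, and S.~J. Wright. Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity. arXiv:2402.05071, 2024.
\bibitem[Attouch and Svaiter(2011)]{attouch} H.~Attouch and B.~F. Svaiter. A continuous dynamical Newton-like approach to solving monotone inclusions. \emph{SIAM J. Control Optim.}, 2011.
\bibitem[Azizian et~al.(2020)]{azizian} W.~Azizian, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel. A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games. In \emph{AISTATS}, 2020.
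\bibitem[Balduzzi et~al.(2018)]{balduzzi} D.~Balduzzi, S.~Racani\`ere, J.~Martens, J.~Foerster, K.~Tuyls, and T.~Graepel. The mechanics of $n$-player differentiable games. In \emph{ICML}, 2018.
\bibitem[Bauschke et~al.(2021)]{bauschke} H.~H. Bauschke, W.~M. Moursi, and X.~Wang. Generalized monotone operators and their averaged resolvents. \emph{Math. Program.}, 2021.
\bibitem[Bravo and Cominetti(2024)]{bravo} M.~Bravo and R.~Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. \emph{SIAM J. Control Optim.}, 2024.
\bibitem[Chandak et~al.(2026)]{chandak} S.~Chandak, R.~Tamizholi, and N.~Bambos. Last-iterate guarantees for learning in co-coercive games. arXiv:2604.19065, 2026.
\bibitem[Chen and Luo(2024)]{chen} L.~Chen and L.~Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 2024.
\bibitem[Combettes and Pennanen(2004)]{combettes} P.~L. Combettes and T.~Pennanen. Proximal methods for cohypomonotone operators. \emph{SIAM J. Control Optim.}, 2004.
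\bibitem[Derezi\'nski et~al.(2026)]{derezinski} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem[Golowich et~al.(2020)]{golowich} N.~Golowich, S.~Pattathil, C.~Daskalakis, and A.~Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. In \emph{COLT}, 2020.
\bibitem[Gorbunov et~al.(2022)]{gorbunov} E.~Gorbunov, N.~Loizou, and G.~Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. In \emph{AISTATS}, 2022.
\bibitem[Grimmer et~al.(2023)]{grimmer} B.~Grimmer, H.~Lu, P.~Worah, and V.~Mirrokni. The landscape of the proximal point method for nonconvex-nonconcave minimax optimization. \emph{Math. Program.}, 2023.
\bibitem[Jain et~al.(2019)]{jain} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. In \emph{COLT}, 2019.
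\bibitem[Liang and Stokes(2019)]{liang} T.~Liang and J.~Stokes. Interaction matters: A note on non-asymptotic local convergence of generative adversarial networks. In \emph{AISTATS}, 2019.
\bibitem[Loizou et~al.(2020)]{loizou20} N.~Loizou, H.~Berard, A.~Jolicoeur-Martineau, P.~Vincent, S.~Lacoste-Julien, and I.~Mitliagkas. Stochastic Hamiltonian gradient methods for smooth games. In \emph{ICML}, 2020.
\bibitem[Loizou et~al.(2021)]{loizou21} N.~Loizou, H.~Berard, G.~Gidel, I.~Mitliagkas, and S.~Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games: Convergence analysis under expected co-coercivity. In \emph{NeurIPS}, 2021. arXiv:2107.00052.
\bibitem[Mescheder et~al.(2017)]{mescheder} L.~Mescheder, S.~Nowozin, and A.~Geiger. The numerics of GANs. In \emph{NeurIPS}, 2017.
\bibitem[Shamir and Zhang(2013)]{shamir} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.
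\bibitem[Shugart and Altschuler(2025)]{shugart} H.~Shugart and J.~M. Altschuler. Negative stepsizes make gradient-descent-ascent converge. arXiv:2505.01423, 2025.
\bibitem[Tamizholi et~al.(2026)]{tamizholi} R.~Tamizholi, S.~Chandak, and R.~Singh. Optimal last-iterate bounds for nonexpansive stochastic approximation. arXiv:2611.13846, 2026.
\bibitem[Yoon and Ryu(2021)]{yoon} T.~Yoon and E.~K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In \emph{ICML}, 2021.
\end{thebibliography}}

\appendix
\part*{Supplementary Material}
Appendix~\ref{app:tools} proves the lemmas of Section~\ref{sec:tools}, and Appendix~\ref{app:main} proves the convergence theorems. Both use normalized units, with $\kappa=1+L\ge\|B\|$, and all steps satisfy $h\le\theta\le1$. Appendix~\ref{app:lower} constructs the examples. Appendix~\ref{app:related} discusses the origins of the techniques.

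\section{Proofs of Results on Co-coercivity and the Lyapunov Function}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:coco}}
\begin{proof}
Adding $\|\xi(x)-\xi(x')\|^2$ to both sides of Assumption~\ref{as:cohypo} gives
\[
\ip{\xi(x)-\xi(x')}{\Phi(x)-\Phi(x')}\ge\theta\|\xi(x)-\xi(x')\|^2 .
\]
Consequently,
\begin{equation}\label{inverse}
\|\xi(x)-\xi(x')\|\le\tfrac1\theta\|\Phi(x)-\Phi(x')\|,\qquad\|x-x'\|\le\tfrac2\theta\|\Phi(x)-\Phi(x')\| .
\end{equation}
So $\Phi$ is injective with closed range, and $\|B^{-1}\|\le2/\theta$. By the inverse function theorem the range is also open. Hence $\Phi$ is a $C^p$ diffeomorphism of $\R^d$ and \eqref{coco} holds. Since $\Phi$ fixes every zero of $\xi$, the zeros of $G$ and $\xi$ coincide.

The Jacobian of $G$ at $z=\Phi(x)$ is $N=I-B^{-1}=B^{-1}J$. By the chain rule, each derivative of $G$ of order $1,\dots,p$ is a finite sum of products of $B^{-1}$ and of derivatives of $\xi$ of order $1,\dots,p$, evaluated at $\Phi^{-1}(z)$. Every factor is bounded by $C_0$ and is $C_0$-Lipschitz. This proves the smoothness claim.

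Differentiating \eqref{coco} gives $\ip{Nq}{q}\ge\theta\|Nq\|^2$ for all $q$. This is equivalent to $\|I-2\theta N\|\le1$, so it also holds for $N^\top=J^\top B^{-\top}$. For any vector $w$, the choice $q=B^\top w$ yields
\begin{equation}\label{PN}
\ip{w}{Pw}=\ip{J^\top w}{B^\top w}=\ip{N^\top q}{q}\ge\theta\|J^\top w\|^2 .
\end{equation}
Finally, $Jg=2P\xi-BJ^\top\xi$ and $0\preceq P\preceq\kappa^2I$. Thus $\|Jg\|\le2\kappa\sqrt\Delta+\kappa\sqrt{\Delta/\theta}$.
\end{proof}

By \eqref{inverse}, if $\|z\|,\|y\|\le R$, then $\|x\|$, $\|\xi(x)\|$ and $\|G(y)\|$ are at most $C_0R$. We use this freely below.

\subsection{Proof of Lemma~\ref{lem:rigid}}
\begin{proof}
Fix $y$ and regard $m(x)=\ip{\xi(x)-G(y)}{\Phi(x)-y}$ as a function of $x$. It is nonnegative on all of $\R^d$. With $e=\xi(x)-G(y)$, we have $\nabla m=J^\top w+B^\top e$ and $\theta\|e\|^2\le m$. For every $q\in\R^d$, Taylor's formula gives
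\[
0\le m(x+q)\le m+\ip{\nabla m}{q}+\Big(\tfrac M2(\|w\|+\|e\|)+\kappa^2\Big)\|q\|^2 .
\]
The coefficient of $\|q\|^2$ is at most $C_0R$. Minimizing over $q$ gives $\|\nabla m\|^2\le C_0Rm$. Therefore
\begin{equation}\label{adjoint}
\|J^\top w\|^2\le C_0Rm,\qquad \ip w{Pw}\le\kappa\|w\|\,\|J^\top w\|\le C_0\sqrt R\,\|w\|\sqrt m .
\end{equation}
Since $\|w\|\le2R$, this proves the case $p=1$. If $y=0$ and \eqref{EB} holds, then $\|w\|\le(1+1/\mu)\|\xi\|\le C_0\sqrt m$, which proves the case $\nu=1$.

Now let $p\ge2$ and $\varphi(t)=\ip{G(y+tw)-G(y)}{w}$. This function is nondecreasing, so $0\le\varphi\le m$ on $[0,1]$. Its $p$-th derivative is $C_0R^{p+2}$-Lipschitz, and $\varphi'(1)=\ip w{Nw}$. For $0<r\le1$, the Taylor polynomial of $\varphi$ of degree $p$ at $1$ is therefore bounded in absolute value by $m+C_0R^{p+2}r^{p+1}$ on $[1-r,1]$. Markov's inequality for polynomials gives
\[
\varphi'(1)\le\frac{2p^2}{r}\big(m+C_0R^{p+2}r^{p+1}\big).
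\]
Take $r=\min\{1,(m/R^{p+2})^{1/(p+1)}\}$, or let $r\to0$ if $m=0$. Since $\frac{p+2}{p+1}\le\frac43$, we get $\ip w{Nw}\le C_0(m+R^{4/3}m^\nu)$.

The quadratic form $q\mapsto\ip q{Nq}$ is nonnegative, and $B^\top w=w+J^\top w$. By \eqref{PN} and \eqref{adjoint},
\[
\ip w{Pw}\le2\ip w{Nw}+2\|N\|\,\|J^\top w\|^2\le C_0\big(Rm+R^{4/3}m^\nu\big).
\]
To finish, note that $m\le C_0R^2$ and $1-\nu\le\frac13$, so $m\le C_0R^{2/3}m^\nu$.
\end{proof}

\subsection{One-Step Estimates}
In the next lemma, the reference point is arbitrary and takes a GDA step for $G$. The last-iterate analysis of SCO needs this generality.

\begin{lemma}\label{lem:step}
Let $\|z\|,\|y\|\le R$, let $\nu$ be as in Lemma~\ref{lem:rigid}, and let $h\le c$. Set $x^+=x-h(g+\zeta)$ with $\E\zeta=0$, and $y^+=y-hG(y)$. There is $\Gamma=C_0R^{5/3}$ such that, for every $t>0$,
\begin{align}
\E\|\xi(x^+)\|^2&\le\|\xi\|^2-h\Delta+Ch^2\big(\|\xi\|^3+\E\|\zeta\|^2\big),\label{stepH}\\
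\tfrac12\E\|\Phi(x^+)-y^+\|^2&\le\tfrac12\|w\|^2-\tfrac78hm+\tfrac18h\theta t+h\Gamma t^{\nu-1}\Delta\notag\\
&\qquad+Ch^2\big(\|\xi\|^2+\|G(y)\|^2+\E\|\zeta\|^2\big).\label{stepW}
\end{align}
If $\zeta=0$, then also
\begin{equation}\label{stepmono}
\|\xi(x^+)\|^2\le\|\xi\|^2+Ch^3\|\xi\|^4 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Removing the noise.} Let $\bar x=x-hg$, and let $\Psi$ be either $\xi$ or $\Phi-y^+$. Then $\Psi$ is $\kappa$-Lipschitz with $M$-Lipschitz Jacobian, so for every $q$,
\begin{equation}\label{noise}
\|\Psi(\bar x+q)\|^2\le\|\Psi(\bar x)\|^2+2\ip{\Psi(\bar x)}{\nabla\Psi(\bar x)q}+\big(M\|\Psi(\bar x)\|+\kappa^2\big)\|q\|^2 .
\end{equation}
Here $\|\Psi(\bar x)\|\le C$. Taking $q=-h\zeta$ shows that the noise adds at most $Ch^2\E\|\zeta\|^2$. It remains to treat $\zeta=0$.

\emph{Proof of \eqref{stepH}.} Write $\xi(\bar x)=\xi-hJg+r$, where $\|r\|\le\frac M2h^2\kappa^2\|\xi\|^2$. Since $\ip\xi{Jg}=\Delta$,
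\[
\|\xi(\bar x)\|^2\le\|\xi\|^2-2h\Delta+2h^2\|Jg\|^2+2\|\xi\|\|r\|+2\|r\|^2 .
\]
By Lemma~\ref{lem:coco}, $2h^2\|Jg\|^2\le h\Delta$ for $h\le c$. The last two terms are at most $Ch^2\|\xi\|^3$.

\emph{Proof of \eqref{stepW}.} We have $\Phi(\bar x)-y^+=w-h(Bg-G(y))+r$ and $Bg=(I+2P-JJ^\top)\xi$. Hence
\[
\tfrac12\|\Phi(\bar x)-y^+\|^2\le\tfrac12\|w\|^2-h(m+X)+Ch^2\big(\|\xi\|^2+\|G(y)\|^2\big),
\]
where $X=2\ip w{P\xi}-\ip{J^\top w}{J^\top\xi}$. The Cauchy--Schwarz inequality and $P\succeq\theta JJ^\top$ give $X^2\le9\theta^{-2}\ip w{Pw}\Delta$. By Lemma~\ref{lem:rigid}, we can choose $\Gamma=C_0R^{5/3}$ so that
\[
X^2\le\tfrac12\Gamma\theta m^\nu\Delta\le\tfrac12\big(\Gamma t^{\nu-1}\Delta\big)\,m^\nu(\theta t)^{1-\nu}\le\tfrac12\big(\Gamma t^{\nu-1}\Delta\big)(m+\theta t).
\]
The arithmetic-geometric mean inequality now gives $|X|\le\Gamma t^{\nu-1}\Delta+\frac18(m+\theta t)$.

\emph{Proof of \eqref{stepmono}.} For $0\le t\le h$, let a subscript $t$ denote evaluation at $x-tg$. Using $\theta\|J_t^\top\xi_t\|^2\le\Delta_t$,
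\begin{equation}\label{segment}
\frac{d}{dt}\tfrac12\|\xi_t\|^2=-\Delta_t+\ip{J_t^\top\xi_t}{g_t-g}\le-\tfrac12\Delta_t+\tfrac1{2\theta}\|g_t-g\|^2 .
\end{equation}
Next, $g_t-g=B_t^\top(\xi_t-\xi)+(J_t-J)^\top\xi$. Taylor's formula at $x-tg$ gives $\|\xi-\xi_t-tJ_tg\|\le\frac M2t^2\|g\|^2$. Therefore
\[
\|g_t-g\|\le\kappa h\|J_tg\|+Ch\|\xi\|^2\le\kappa h\|J_tg_t\|+\kappa^2h\|g_t-g\|+Ch\|\xi\|^2 .
\]
For $\kappa^2h\le\frac12$, Lemma~\ref{lem:coco} yields $\|g_t-g\|^2\le Ch^2(\Delta_t+\|\xi\|^4)$. For $h\le c$, the right side of \eqref{segment} is then at most $Ch^2\|\xi\|^4$. Integrating over $[0,h]$ completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lyap}}
\begin{proof}
Here $G(y)=0$, so $y^+=y$ and $m\ge\theta\|\xi\|^2$. Let $t=\|\xi\|^2+\varepsilon$. By concavity and \eqref{stepH},
\[
\E\big(\|\xi(x^+)\|^2+\varepsilon\big)^\nu\le t^\nu+\nu t^{\nu-1}\big(-h\Delta+Ch^2\|\xi\|^3+Ch^2\E\|\zeta\|^2\big).
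\]
Since $\frac12\le\nu\le1$, we have $t^{\nu-1}\|\xi\|^3\le\|\xi\|^{2\nu+1}\le C\|\xi\|^2$ and $t^{\nu-1}\le\varepsilon^{\nu-1}$. Multiply by $2\Gamma$ and add \eqref{stepW} with this value of $t$. The terms in $\Delta$ have a nonpositive sum, because $2\nu\ge1$. As $\varepsilon^{\nu-1}\ge1$, we obtain
\[
\E V^y_\varepsilon(x^+)\le V^y_\varepsilon(x)-\big(\tfrac34\theta h-Ch^2\big)\|\xi\|^2+\tfrac18h\theta\varepsilon+Ch^2\varepsilon^{\nu-1}\E\|\zeta\|^2 .
\]
This implies \eqref{lyap} for $h\le c$.
\end{proof}

\section{Proofs of the Convergence Theorems}\label{app:main}

\paragraph{Choice of the radius.}
Since $\|x^0\|\le1$, we have $V^0_\varepsilon(x^0)\le C_0R^{5/3}$ for all $\varepsilon\in[0,1]$. We fix $R=C_0/\delta^3$, with the constant large enough that
\begin{equation}\label{radius}
V^0_\varepsilon(x^0)+1\le\delta R^2/2\qquad\forall\varepsilon\in[0,1].
\end{equation}
In Theorem~\ref{thm:det} we take $\delta=1$. The radius is chosen first, and the constants $c,C$ afterwards. We write $z_k=\Phi(x^k)$ and, in this appendix, $\xi^k=\xi(x^k)$ and $\Delta_k=\Delta(x^k)$.

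\paragraph{The noise of SCO.}
An SCO step has the form $x-h(g+\zeta)$, where
\[
\zeta=(\xi_v-\xi)+\tfrac12(J_u^\top\xi_v-J^\top\xi)+\tfrac12(J_v^\top\xi_u-J^\top\xi),\qquad\E\zeta=0 .
\]
Integrating $J_v-J$ along the segment from $0$ to $x$ gives $(\E\|\xi_v-\xi\|^2)^{1/2}\le\sigma+s\|x\|$. Also, $J_u^\top\xi_v-J^\top\xi=(J_u-J)^\top\xi_v+J^\top(\xi_v-\xi)$. By independence of $u$ and $v$,
\begin{equation}\label{var}
(\E\|\zeta\|^2)^{1/2}\le(1+L)(\sigma+s\|x\|)+s\big(\sigma+(s+L)\|x\|\big)\le C_0(\sigma+\|x\|).
\end{equation}
We use the stopping time $\tau=\inf\{k:\|z_k\|>R\}$, the indicators $\one_k=\one\{k<\tau\}$ and the event $\cE=\{\tau=\infty\}$.

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
Take $\zeta=0$ and let $\varepsilon\to0$ in \eqref{lyap}. Whenever $\|z_k\|\le R$ and $y$ is a solution with $\|y\|\le R$,
\begin{equation}\label{detlyap}
V^y_0(x^{k+1})\le V^y_0(x^k)-\tfrac{\theta h}2\|\xi^k\|^2 .
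\end{equation}
Use this with $y=0$. By \eqref{radius} and induction, $\frac12\|z_k\|^2\le V^0_0(x^k)\le R^2/2$ for all $k$, and
\[
h\sum_{j\ge0}\|\xi^j\|^2\le R^2/\theta .
\]
By \eqref{stepmono}, for $j\le k$ and $h\le c$,
\[
\|\xi^k\|^2\le\|\xi^j\|^2\prod_{i=j}^{k-1}\big(1+Ch^3\|\xi^i\|^2\big)\le\|\xi^j\|^2e^{Ch^2R^2/\theta}\le2\|\xi^j\|^2 .
\]
Summing over $j=0,\dots,k$ gives $\|\xi^k\|^2\le2R^2/(\theta h(k+1))$. In the original units the right side is multiplied by $D^2/\beta^2$, and $h\beta^2=\gamma$. This is the stated rate. Every constant was obtained from $L$, $M$ and $1/\theta$ by finitely many sums, products and fixed positive powers, which gives the polynomial bound.

Let $y$ be a cluster point of $(z_k)$. Since $G(z_k)=\xi^k\to0$, it is a solution, and $\|y\|\le R$. By \eqref{detlyap}, $V^y_0(x^k)$ is nonincreasing, and it tends to $0$ along a subsequence. Hence $z_k\to y$ and $x^k=z_k-\xi^k\to y$.
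\end{proof}

\subsection{Proof of Theorem~\ref{thm:sto}}
\begin{proof}
Constants may now depend on $a$. Let $\eta=1/(2-\nu)=\frac{p+1}{p+2}$. The hypothesis on $a$ says that $a(1+\eta)>1$. For $\varepsilon=h^\eta$, both $h\varepsilon$ and $h^2\varepsilon^{\nu-1}$ equal $h^{1+\eta}$. By \eqref{var}, the conditional second moment of the noise is at most $C$ before time $\tau$. Define
\[
r_k=\big(\E[\|\xi^k\|^2\one_k]\big)^{1/2}.
\]

\emph{Step 1: stability.} Let $\varepsilon_k=h_k^\eta$, a decreasing sequence. Write $\E_k$ for expectation conditional on the first $k$ iterations. By Lemma~\ref{lem:lyap}, on $\{k<\tau\}$ and for each solution $y$ with $\|y\|\le R$,
\begin{equation}\label{stolyap}
\E_kV^y_{\varepsilon_{k+1}}(x^{k+1})\le V^y_{\varepsilon_k}(x^k)-\tfrac{\theta h_k}2\|\xi^k\|^2+Ch_k^{1+\eta}.
\end{equation}
Choose $h_0$ so small that the last terms sum to at most $1$. The process $V^y_{\varepsilon_k}(x^k)+C\sum_{j\ge k}h_j^{1+\eta}$, stopped at $\tau$, is a nonnegative supermartingale. For $y=0$ it starts at or below $\delta R^2/2$, and it exceeds $R^2/2$ at time $\tau$ if $\tau<\infty$. The maximal inequality gives $\mathbb P(\cE)\ge1-\delta$. Summing \eqref{stolyap} also gives
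\begin{equation}\label{sum}
\sum_{k\ge0}h_kr_k^2\le R^2/\theta .
\end{equation}

\emph{Step 2: moving a good index forward.} Fix $K\ge2$ and set $h=h_K$, so that $h\le h_k\le2h$ for $K/2\le k\le K$. Since $\one_{k+1}\le\one_k$, inequality \eqref{stepH} gives, in this range,
\begin{equation}\label{rstep}
r_{k+1}^2\le r_k^2-h_k\E[\Delta_k\one_k]+Ch^2 .
\end{equation}
We claim that if $K/2\le\ell\le K-2$ and $r_\ell\le r_K$, then there is an index $\ell'$ with
\begin{equation}\label{claim}
(\ell+K)/2\le\ell'\le K-1\qquad\text{and}\qquad r_{\ell'}\le r_\ell+Ch^{\eta/2}.
\end{equation}
First, summing \eqref{rstep} and using $r_\ell\le r_K$ gives
\begin{equation}\label{dissip}
\sum_{k=\ell}^{K-1}h_k\E[\Delta_k\one_k]\le C(K-\ell)h^2 .
\end{equation}
Next, define a noise-free trajectory by $y_\ell=z_\ell$ and $y_{k+1}=y_k-h_kG(y_k)$. By \eqref{coco} and $h_k\le\theta$,
\begin{align*}
\|y_{k+1}\|^2&\le\|y_k\|^2-h_k(2\theta-h_k)\|G(y_k)\|^2\le\|y_k\|^2,\\
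\|G(y_{k+1})\|^2&\le\|G(y_k)\|^2-(2\theta/h_k-1)\|G(y_{k+1})-G(y_k)\|^2\le\|G(y_k)\|^2 .
\end{align*}
So on $\{\ell<\tau\}$ we have $\|y_k\|\le R$ and $\|G(y_k)\|\le\|\xi^\ell\|$ for all $k\ge\ell$. Each $y_k$ is determined by the first $\ell$ iterations.

Let $m_k$ be the quantity in \eqref{wm} for the pair $(z_k,y_k)$, and let $W_k=\frac12\E[\|z_k-y_k\|^2\one_k]$. Inequality \eqref{stepW} with $t=h^\eta$ gives
\[
W_{k+1}\le W_k-\tfrac78h_k\E[m_k\one_k]+\Gamma h^{\eta-1}h_k\E[\Delta_k\one_k]+Ch^{1+\eta},
\]
where we used $\eta(\nu-1)=\eta-1$. Sum over $k=\ell,\dots,K-1$. Since $W_\ell=0$ and $W_K\ge0$, inequality \eqref{dissip} yields
\[
\sum_{k=\ell}^{K-1}\E[m_k\one_k]\le C(K-\ell)h^\eta .
\]
The interval in \eqref{claim} contains at least $(K-\ell)/3$ integers. One of them, $\ell'$, therefore satisfies $\E[m_{\ell'}\one_{\ell'}]\le Ch^\eta$. By \eqref{coco},
\[
\|\xi^{\ell'}\|\le\|G(y_{\ell'})\|+\sqrt{m_{\ell'}/\theta}\le\|\xi^\ell\|+\sqrt{m_{\ell'}/\theta}.
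\]
Multiplying by $\one_{\ell'}\le\one_\ell$ and taking $L^2$ norms proves \eqref{claim}.

\emph{Step 3: the last iterate.} By \eqref{sum}, some $\ell\in[K/2,K]$ has $r_\ell^2\le C/(Kh)$. Starting from this index, apply the claim for as long as its hypotheses hold. Each application at least halves $K-\ell$, so there are at most $\log_2K$ of them. At the final index, either $r_K<r_\ell$ or $\ell\ge K-1$. In both cases $r_K\le r_\ell+Ch$, by \eqref{rstep} in the second. Hence
\[
r_K^2\le\frac C{Kh}+Ch^\eta\log^2K\le\frac C{Kh}.
\]
The last inequality holds because $Kh^{1+\eta}\log^2K\le K^{1-a(1+\eta)}\log^2K\le C$. Thus $r_K^2\le C/(h_0(K+1)^{1-a})$. For $K\le1$ this is immediate from $r_K\le R/\theta$. Since $\one_\cE\le\one_K$, undoing the normalization gives the stated bound.

\emph{Step 4: convergence of the iterates.} By \eqref{stepH}, the process $\|\xi^k\|^2+C\sum_{j\ge k}h_j^2$, stopped at $\tau$, is a nonnegative supermartingale. So $\|\xi^k\|$ converges almost surely on $\cE$. By \eqref{sum} and $\sum_kh_k=\infty$, the limit is $0$.

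Let $S$ be the set of solutions of norm at most $R$. The supermartingales of Step~1 converge almost surely, simultaneously for all $y$ in a countable dense subset of $S$. Hence, almost surely on $\cE$, the sequence $\|z_k-y\|$ converges for all these $y$, and by density for all $y\in S$. Every cluster point of $(z_k)$ lies in $S$. Taking $y$ to be one of them shows that $z_k\to y$, and so $x^k\to y$. We remove the exceptional null set from $\cE$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bias}}
\begin{proof}
Now $\zeta=(\xi_v-\xi)+(J_v^\top\xi_v-J^\top\xi)$. Since $\|J_v\|\le L$, we still have $\E\|\zeta\|^2\le C$ before time $\tau$. By independence of the sampled indices,
\[
\E\zeta=\frac1{b_k}\cdot\frac1n\sum_{i=1}^n(\nabla\xi_i-J)^\top(\xi_i-\xi),\qquad\text{so}\qquad\|\E\zeta\|\le\frac C{b_k}\le Ch_k .
\]
The condition $\E\zeta=0$ was used only for the linear term of \eqref{noise}, whose expectation is now at most $Ch_k^2$. So \eqref{stepH}, \eqref{stepW} and \eqref{lyap} hold with $\E\|\zeta\|^2$ replaced by $C$. This is the form in which the proof of Theorem~\ref{thm:sto} uses them.
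\end{proof}

\subsection{Proof of Theorem~\ref{thm:eb}}
\begin{proof}
Use Lemma~\ref{lem:lyap} with $y=0$ and $\nu=1$, and let $\varepsilon\to0$. Write $V=V^0_0$. By \eqref{inverse} and \eqref{EB}, we have $\|x\|^2\le CV(x)$ and $V(x)\le C\|\xi(x)\|^2$. By \eqref{var} and \eqref{EB}, $\E\|\zeta\|^2\le C(\sigma^2+\|\xi\|^2)$. Hence there is $\lambda\in(0,1)$ such that, for $h_k\le c$ and on $\{k<\tau\}$,
\[
\E_kV(x^{k+1})\le V(x^k)-\tfrac{\theta h_k}4\|\xi^k\|^2+Ch_k^2\sigma^2\le(1-\lambda h_k)V(x^k)+Ch_k^2\sigma^2 .
\]
In case (a), and in case (b) with $k_0$ large, we have $h_k\le c$ and $C\sigma^2\sum_kh_k^2\le1$. The argument of Step~1 above gives $\mathbb P(\cE)\ge1-\delta$.

The numbers $U_k=\E[V(x^k)\one_k]$ satisfy $U_0\le C$ and $U_{k+1}\le(1-\lambda h_k)U_k+Ch_k^2\sigma^2$. This proves (a). For (b), put $j=k+k_0$, with $k_0\ge3$, so that $\lambda h_k=2/j$. Multiplying by $j(j-1)$ gives
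\[
j(j-1)U_{k+1}\le(j-1)(j-2)U_k+C\sigma^2 .
\]
Telescoping yields $(j-1)(j-2)U_k\le C(k_0^2+k\sigma^2)$, which proves (b).
\end{proof}

\section{Proofs of the Tightness Results}\label{app:lower}
We use the original units and identify $\R^2$ with $\mathbb C$. For $\lambda\in\mathbb C$, the zero-sum game
\[
f_\lambda(x)=\tfrac12(\operatorname{Re}\lambda)(x_1^2-x_2^2)-(\operatorname{Im}\lambda)\,x_1x_2
\]
has operator $\xi(x)=\lambda x$. Its transposed Jacobian is multiplication by $\bar\lambda$.

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
(a) Choose $\lambda$ with $0<|\lambda|\le L$ and $\operatorname{Re}\lambda=-\rho|\lambda|^2$. Then $\xi(x)=\lambda x$ is $\rho$-cohypomonotone. A step of CO multiplies $x$ by $1-\alpha_k\lambda-\gamma_k|\lambda|^2$, whose real part is $1+(\rho\alpha_k-\gamma_k)|\lambda|^2\ge1$.

(b) Let $\omega^2=\min\{L^2,1/(4T)\}$. Let $\xi_v(x)=\mathrm i(\omega+se_v)x+\sigma e_v'$, where $e_v,e_v'$ are independent uniform signs. Given $x^k$, the mean of $x^{k+1}$ is $(1-\mathrm i\alpha_k\omega-\gamma_k\omega^2)x^k$. Expand the update in products of the four signs $e_u,e'_u,e_v,e'_v$. These products are orthonormal, and $e_ue_v'$ and $e_ve_u'$ both have coefficients of modulus $\gamma_ks\sigma/2$. Thus
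\[
\E|x^{k+1}|^2\ge(1-2\gamma_k\omega^2)\,\E|x^k|^2+\tfrac12\gamma_k^2s^2\sigma^2 .
\]
Any product of the factors $1-2\gamma_k\omega^2$ over distinct $k<K$ is at least $1-2T\omega^2\ge\frac12$. Also $\sum_{k<K}\gamma_k^2\ge T^2/K$. Therefore
\[
\E|\xi(x^K)|^2\ge\frac{\omega^2}2\Big(D^2+\frac{s^2\sigma^2T^2}{2K}\Big).
\]
This gives the first inequality. The second follows from the arithmetic-geometric mean inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:diverge}}
\begin{proof}
Let $\lambda=\mu+\mathrm iL/2$ and $q=1-\alpha\lambda-\gamma\lambda^2$. At $\mu=0$ we have $\operatorname{Re}q=1+\gamma L^2/4$. So we can fix $\mu\in(0,L/4)$ with $|q|>1$. Choose $x^0$ so large that the closed unit discs around the points $q^kx^0$, $k\ge0$, are disjoint and avoid the origin.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $\epsilon\in(0,1)$, define
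\[
\psi(y)=\chi(\epsilon\log|y|)\,Ly_1y_2,\qquad f(x)=f_\lambda(x)+\sum_{k\ge0}\psi(x-q^kx^0).
\]
The function $\psi$ is smooth, is supported in the unit disc, and equals $Ly_1y_2$ near $0$. The first and second derivatives of the cutoff are $O(\epsilon/|y|)$ and $O(\epsilon/|y|^2)$. Hence $\nabla^2\psi=\chi(\epsilon\log|y|)\nabla^2(Ly_1y_2)+O(\epsilon L)$, uniformly in $y$.

The game $Ly_1y_2$ has operator $-\mathrm iLy$. For small $\epsilon$, the Jacobian of the operator of $f$ is therefore everywhere within $\mu/2$ of multiplication by $\mu+\mathrm i\omega$, for some $|\omega|\le L/2$. So this operator is $\frac\mu2$-strongly monotone and $L$-Lipschitz, and it vanishes at $0$. Its Jacobian is Lipschitz, because the perturbations are disjoint translates of one compactly supported smooth function.

At $x=q^kx^0$ we have $\xi(x)=\lambda x$, while $J(x)$ is multiplication by $\lambda-\mathrm iL=\bar\lambda$. Hence $J^\top\xi=\lambda^2x$, and CO maps $x$ to $qx$. The iterates are $x^k=q^kx^0$, which diverge geometrically.

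Finally, replace $f$ by $t^2f(\cdot/t)$ and $x^0$ by $tx^0$. This preserves all the properties above and divides the Lipschitz constant of the Jacobian by $t$. For large $t$, that constant is at most $M$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:quasi}}
\begin{proof}
Choose a smooth real function $\omega$ with compact support in $(0,\infty)$, such that $r^2\omega(r)^2$ has a negative derivative at $r=1$. Let $\xi(x)=(\mu+\mathrm i\omega(|x|))x$. This operator is smooth, is linear outside a compact set, and satisfies $\ip{\xi(x)}x=\mu|x|^2$. With $r=|x|$,
\[
\ip x{\xi(x)+\beta\nabla\cH(x)}=(\mu+\beta\mu^2)r^2+\frac{\beta r}2\,\frac d{dr}\big(r^2\omega(r)^2\big).
\]
For small $\mu>0$ and $\epsilon>0$, this is negative on the annulus $1\le r\le1+\epsilon$. There, a step of CO increases $|x|$. If $|x|\ge1+\epsilon$, the next iterate has modulus at least $(1-\alpha(L+\beta L^2))|x|$, where $L$ is the Lipschitz constant of $\xi$. For small $\alpha$ this is at least $1$. So the iterates never enter the open unit disc.
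\end{proof}

\section{More Related Work}\label{app:related}

\paragraph{Origins of the techniques.}
The operator $G$ is the Yosida regularization of $\xi$, and its co-coercivity for $\beta>\rho$ is classical \citep{combettes,bauschke}. Proximal methods approximate $G$ by an inner loop, whereas here it appears only in the analysis. The variable $x+\beta\xi(x)$ is familiar from regularized Newton dynamics \citep{attouch}. Those dynamics contain the term $J\dot x$, which is a total derivative. The term $J^\top\xi$ of CO is not, and Lemma~\ref{lem:rigid} controls the difference. That lemma rests on two standard tools: the bound on the gradient of a nonnegative smooth function by the square root of its value, and Landau--Kolmogorov interpolation. The use of $\cH$ as a Lyapunov function for CO is due to \citet{abernethy} and \citet{azizian}. Passing from the best iterate to the last through an almost monotone residual follows \citet{golowich}.

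\paragraph{Last iterates under noise.}
The shrinking windows in the proof of Theorem~\ref{thm:sto} are in the spirit of the analyses of SGD by \citet{shamir} and \citet{jain}. Last-iterate bounds for stochastic iterations with co-coercive or nonexpansive operators appear in \citet{bravo}, \citet{chandak} and \citet{tamizholi}. The mean update of SCO need not be nonexpansive, so this theory does not apply to it directly. In Step~2 of our proof, the dissipation bound \eqref{dissip} compensates for this.

\paragraph{Faster methods for monotone problems.}
Our lower bounds concern CO and SCO only. In monotone games, anchoring \citep{yoon} and recursive regularization \citep{chen} have better oracle complexity in the deterministic and stochastic settings, respectively.

\end{document}
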